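# Efficient blind separation of piecewise stationary sources with unknown change points

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independent component analysis; Piecewise stationary model; Cramér–Rao lower bound; Change points; Estimating functions

## Abstract

We study the separation of a fixed number of zero-mean sources whose $N$ samples are independent and whose densities change at unknown instants. The densities come from an unknown compact class with finite variances and Fisher informations. Block EFICA is known to attain the Cramér–Rao lower bound (CRLB) if the variances are constant, the blocks and score functions are known, and the iteration starts at the solution. We construct a blind estimator that asymptotically attains the CRLB, whenever it is finite, for varying variances and any number $M=o(N)$ of blocks. Its one tuning parameter depends only on the tails, and has a universal choice if a moment of order above two is bounded. For a sufficiently small positive rate $\rho=M/N$, we find the bound that replaces the CRLB. The same estimator attains it and is locally minimax if the class is rich, in a specified nonparametric sense. For parametric classes such as the Gaussian and Laplacian densities together, the minimax excess over the CRLB has order $\rho\log(1/\rho)$ as $\rho\to0$. The results are asymptotic, and the estimator is not claimed to be fast.

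## 1. Introduction

Independent component analysis (ICA) deals with the mixture

$$\mathbf x_t=\mathbf A\mathbf s_t,\qquad t=1,\dots,N, \tag{1}$$

where $\mathbf A$ is an unknown invertible real $d\times d$ matrix, $d\ge2$, and the components of $\mathbf s_t$ are independent. The aim is to estimate $\mathbf A^{-1}$ up to the order and scales of its rows [1].

For identically distributed non-Gaussian samples, EFICA reaches the Cramér–Rao lower bound (CRLB) when its nonlinearities match the score functions [2]. Chen and Bickel [3] obtained efficiency for unknown smooth densities. For Gaussian sources with varying variances, the likelihood approach is due to Pham and Cardoso [4]. Later Gaussian results include asymptotic normality of joint diagonalization with many short blocks [5] and sample complexity in high dimension [6].

The combination of non-Gaussianity and nonstationarity was treated in [7,8]. Our starting point is the paper of Koldovský, Málek, Tichavský, Deville and Hosseini [9]. They show that their Block EFICA algorithm is efficient under four restrictions. The blocks are given and fixed in number, the variances are constant, the nonlinearities are the true scores, and the fine-tuning starts at the true solution. For varying variances, their evidence of near-efficiency is numerical. The later FastDIVA algorithm [10,11] also allows time-varying mixtures. Its efficiency result in [10] concerns the extraction of one source, again with given blocks and true scores.

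We remove all four restrictions and then go beyond the range in which the CRLB can be attained. Throughout, the samples are independent in time, their densities lie in a compact class (Section 2), and a window length is chosen as in Section 4.4.

1. One blind estimator attains the CRLB, whenever it is finite, for $M=o(N)$ unknown blocks and also for slowly drifting densities (Proposition 3).
2. If $M/N$ is below a positive constant, which depends on the class and on a separability margin, the same estimator attains a modified bound. For rich classes this bound is the exact local minimax risk (Propositions 1, 2 and 4).
3. For small $M/N$ and any class containing a non-Gaussian density, the minimax excess over the CRLB has the order of the error of tracking one scalar score function. For parametric classes this order is $(M/N)\log(N/M)$, so the condition $M=o(N)$ cannot be relaxed to a linear one (Proposition 5).

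Several ingredients are known. Estimating functions for ICA were developed in [12], and for dependent variances in [13]. Projecting a score onto such functions is a general principle [14]. Our functions are of the type studied by Hoeffding [15] and express mean independence, cf. [16]. The optimal weighting of many moment conditions follows [17], and its computation extends the score estimator of Pham and Garat [18]. Replacing a sequence of nuisance parameters by its empirical distribution is an empirical Bayes idea [19], used with windows in universal denoising [20].

Sections 2 and 3 define the model and the bounds. Section 4 describes the estimator, Section 5 states the results, and Section 6 gives examples. The proofs are in the appendices.

## 2. Piecewise stationary model with unknown blocks

Call a probability density function (pdf) $f$ *regular* if it has zero mean and finite variance $\sigma^2(f)$, and $\sqrt f$ is absolutely continuous with a square-integrable derivative. Its score $\psi_f=-f'/f$ then has a finite second moment $J(f)$, and

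$$\mathrm E_f[\psi_f\,g]=\mathrm E_f[g']\quad\text{for } g\in C^1 \text{ with } |g|+|g'|=O(1+|x|). \tag{2}$$

In particular, $\kappa(f)=\sigma^2(f)J(f)\ge1$, with equality only for Gaussian $f$.

All samples $s_{kt}$ are independent. Their pdfs $f_{kt}$ belong to a class $\mathcal F$ of regular pdfs that is compact for the distance

$$\mathrm{dist}^2(f,g)=\int(1+x^2)(\sqrt f-\sqrt g)^2+\int\big((\sqrt f)'-(\sqrt g)'\big)^2. \tag{3}$$

For example, $\mathcal F$ may consist of finitely many regular pdfs and their rescalings by factors from a compact subinterval of $(0,\infty)$. Compactness implies that $J$ is bounded, the variances lie in an interval $[\sigma_{\min}^2,\sigma_{\max}^2]\subset(0,\infty)$, and the $s_{kt}^2$ are uniformly integrable.

The deterministic array $(f_{kt})$ is the *profile*. It may depend on $N$ in any way. Let $M-1$ be the number of its changes, that is, of pairs of different adjacent columns. The *change rate* is $\rho=\limsup M/N$.

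Let $L$ be a power of two, and cut the profile into consecutive windows $\theta\in\mathcal F^{d\times L}$, discarding any remainder. A sequence of profiles is *convergent* if, for each such $L$, the empirical distribution of its windows has a weak limit $\pi_L$. Every sequence has a convergent subsequence, so we consider only convergent ones.

The number of changes inside a window is lower semicontinuous. Therefore

$$\int(\text{number of changes in }\theta)\,d\pi_L\le L\rho,\qquad \beta:=\pi_4\{\theta\text{ contains a change}\}\le4\rho. \tag{4}$$

Note that $\beta=0$ if all block lengths are divisible by four. The sequence is *slow* if every $\pi_L$ is concentrated on windows without changes. This holds if $M=o(N)$, and more generally if $\sum_{k,t}\mathrm{dist}(f_{kt},f_{k,t+1})=o(N)$.

We allow mixing matrices $\mathbf A_N$ that converge to an invertible $\mathbf A$. An estimator $\widehat{\mathbf W}$ has the gain matrix $\mathbf G=\widehat{\mathbf W}\mathbf A_N$. Its error is the vector $\mathbf g=(\mathbf G_{k\ell}/\mathbf G_{kk})_{k\ne\ell}$, where the rows of $\mathbf G$ are ordered so as to minimize $|\mathbf g|$. For sources of equal power, $|\mathbf g|^2$ is the total interference-to-signal ratio.

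Below, $|\cdot|$ is the Euclidean norm of a vector or matrix, $\preceq$ is the positive semidefinite order, and $c,C$ are positive constants that may change from line to line.

## 3. The Cramér–Rao bound and its modification

Let $p_\theta$ be the product pdf of a source window $\mathbf S\in\mathbb R^{d\times L}$ with profile $\theta$. Write $\mathrm E_L$ for the expectation when $\theta\sim\pi_L$ and $\mathbf S\sim p_\theta$. Up to sign, the score for the off-diagonal gains is the vector $\boldsymbol\Delta$ with entries

$$\Delta_{k\ell}=\sum_{t=1}^L\psi_{f_{kt}}(s_{kt})\,s_{\ell t},\qquad k\ne\ell. \tag{5}$$

By (2), the Fisher information $\mathbf F=L^{-1}\mathrm E_L[\boldsymbol\Delta\boldsymbol\Delta^T]$ is block diagonal, with blocks

$$\begin{pmatrix}a_{k\ell}&1\\1&a_{\ell k}\end{pmatrix},\qquad a_{k\ell}=\lim_{N\to\infty}\frac1N\sum_{t=1}^N J(f_{kt})\,\sigma^2(f_{\ell t}). \tag{6}$$

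The diagonal of $\mathbf F^{-1}/N$ is the bound called $\mathrm{CRLB}_3$ in [9],

$$\mathrm{CRLB}[\mathbf G_{k\ell}]=\frac1N\,\frac{a_{\ell k}}{a_{k\ell}a_{\ell k}-1}. \tag{7}$$

The score (5) involves the unknown profile. We approximate it by functions of the samples alone, of the form

$$s_{\ell t}\,\varphi(\mathbf S),\qquad\text{where }\varphi\text{ does not depend on the entry }s_{\ell t}. \tag{8}$$

For bounded $\varphi$, these have zero mean under every profile. Let $\mathcal H_L$ be the closed span in $L^2(\mathrm E_L)$ of the functions (8) with bounded $\varphi$. Since $\mathrm E_L[s_{\ell t}^2\varphi^2]\le\sigma_{\max}^2\mathrm E_L[\varphi^2]$, it also contains those with square-integrable $\varphi$.

Let $\Pi_L$ be the orthogonal projection onto $\mathcal H_L$, and put $\mathbf F_L=L^{-1}\mathrm{cov}(\Pi_L\boldsymbol\Delta)$. Equivalently,

$$L\,\mathbf u^T\mathbf F_L\mathbf u=\sup_{h\in\mathcal H_L}\mathrm E_L\big[2h\,\mathbf u^T\boldsymbol\Delta-h^2\big]. \tag{9}$$

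Adding the values of the same $h$ on the two halves of a window shows that $\mathbf F_L\preceq\mathbf F_{2L}$. Hence the limit

$$\mathbf F_*=\lim_{L\to\infty}\mathbf F_L\preceq\mathbf F \tag{10}$$

exists. The modified bound is $\mathbf F_*^{-1}/N$.

## 4. The window estimating function algorithm

The estimator, abbreviated WEF, does not locate the change points. It learns a single vector function of a window from the whole recording.

### 4.1. Pre-estimation

For a candidate de-mixing matrix $\mathbf V$, cut the outputs $\mathbf V\mathbf x_t$ into quadruples $[\mathbf y_1,\dots,\mathbf y_4]$. With $\chi(x)=e^{-x^2/2}$, let $c_N(\mathbf V)$ be the average over quadruples of

$$\sum_{k\ne\ell}\chi(y_{k1}-y_{k2})\big[\chi(y_{\ell1}-y_{\ell2})-2\chi(y_{\ell1}-y_{\ell3})+\chi(y_{\ell3}-y_{\ell4})\big]. \tag{11}$$

This is a time-local version of the kernel dependence measure of [21]. Change points bias it, so we use it only to choose among approximate roots of an unbiased equation.

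Let $Q_N(\mathbf V)$ be the average over quadruples of the family of functions

$$(\alpha,\boldsymbol\omega)\mapsto y_{\ell1}\exp(i\alpha y_{k1}+i\boldsymbol\omega^T\mathbf y_2),\qquad k\ne\ell. \tag{12}$$

Its squared norm $\|Q_N\|^2$ is the sum of the squared $L^2$ norms on $\mathbb R^{1+d}$ with weight $(1+|\alpha|+|\boldsymbol\omega|)^{-d-4}$.

### 4.2. Basis functions

Let $K$ be a power of two. For a window $\mathbf Y\in\mathbb R^{d\times K}$, the vector $\mathbf h(\mathbf Y)$ lists the functions

$$y_{\ell t}\cos\mathrm{tr}(\boldsymbol\Xi^T\mathbf Y),\qquad y_{\ell t}\sin\mathrm{tr}(\boldsymbol\Xi^T\mathbf Y). \tag{13}$$

Here $(\ell,t)$ runs over all positions, and $\boldsymbol\Xi$ runs over the matrices with entries in $K^{-1}\mathbb Z\cap[-K,K]$ and $\Xi_{\ell t}=0$. There are $n=2dK(2K^2+1)^{dK-1}$ functions. The symbol $\langle\cdot\rangle$ denotes the sum over the $\lfloor N/K\rfloor$ windows, divided by $K\lfloor N/K\rfloor$.

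### 4.3. Proposed algorithm

**WEF1** Minimize $c_N(\mathbf V)$ over the matrices whose outputs have unit empirical power and for which $\|Q_N(\mathbf V)\|\le K/\sqrt N$. Take a measurable minimizer and scale its rows to unit norm.

**WEF2** From the windows $\mathbf Y$ of its outputs, compute $\widehat{\mathbf C}=\langle\mathbf h\mathbf h^T\rangle$ and the matrix $\widehat{\mathbf D}$ with columns $\langle\sum_t y_{\ell t}\,\partial\mathbf h/\partial y_{kt}\rangle$, $k\ne\ell$.

**WEF3** Compute

$$\widehat{\boldsymbol\Lambda}=(\widehat{\mathbf C}+K^{-2}\mathbf I)^{-1}\widehat{\mathbf D},\qquad \hat{\mathbf e}=(\widehat{\boldsymbol\Lambda}^T\widehat{\mathbf D})^{-1}\widehat{\boldsymbol\Lambda}^T\langle\mathbf h(\mathbf Y)\rangle. \tag{14}$$

Return $\widehat{\mathbf W}=(\mathbf I-\widehat{\mathbf E})\mathbf V$, where $\widehat{\mathbf E}$ has zero diagonal and off-diagonal entries $\hat{\mathbf e}$. If any step is undefined, return $\mathbf I$.

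### 4.4. Choice of the window length

From now on, $K=K_N$ satisfies

$$K\to\infty,\quad K\log K=o\Big(\log\frac1{\tau_N}\Big),\qquad \tau_N=N^{-1/8}+\sup_{f\in\mathcal F}\mathrm E_f\big[s^2\mathbf 1\{|s|>N^{1/8}\}\big]. \tag{15}$$

Such a choice exists for every compact class, because $\tau_N\to0$. If some moment of order above two is bounded on $\mathcal F$, one can always take the power of two nearest to $\sqrt{\log N}$. The algorithm then uses nothing but the data.

## 5. Performance analysis

The first proposition removes the need for a start at the solution.

**Proposition 1.** *For each $\gamma>0$ there are $\beta_0,c_0>0$, depending only on $\mathcal F$, $d$ and $\gamma$, with the following property. If*

$$a_{k\ell}a_{\ell k}\ge1+\gamma\ \text{ for all }k\ne\ell,\qquad \beta\le\beta_0, \tag{16}$$

*then $\mathbf F_*\succeq c_0\mathbf I$ and, with probability tending to one, the output of WEF1 satisfies*

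$$\mathbf V\mathbf A_N=\mathbf P(\mathbf I+\mathbf H),\qquad |\mathbf H|=O_p(K/\sqrt N), \tag{17}$$

*where $\mathbf P$ is a scaled permutation matrix.*

The proof is in Appendix A. By (4), the second condition in (16) holds whenever $\rho\le\beta_0/4$.

**Proposition 2.** *Assume (16). Alternatively, assume that $\mathbf F_*\succ0$ and that WEF1 is replaced by any pre-estimate with unit rows satisfying (17). Then there are deterministic matrices $\boldsymbol\Sigma_N$ such that*

$$\sqrt N\,\boldsymbol\Sigma_N^{-1/2}\mathbf g\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I),\qquad \mathbf F^{-1}-o(1)\mathbf I\preceq\boldsymbol\Sigma_N\preceq\mathbf F_*^{-1}+o(1)\mathbf I. \tag{18}$$

The proof is in Appendix B.

### 5.1. Attainment of the Cramér–Rao bound

The gap between the two sides of (18) is controlled by a scalar problem. Draw $(f_1,\dots,f_L)$ from a law $\mu$ on $\mathcal F^L$, and then draw independent samples $s_t\sim f_t$. Put

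$$\Psi_t=\mathrm E[\psi_{f_t}(s_t)\mid s_1,\dots,s_L],\qquad \mathrm{mmse}(\mu)=\frac1L\sum_{t=1}^L\mathrm E\big(\psi_{f_t}(s_t)-\Psi_t\big)^2. \tag{19}$$

**Proposition 3.** *Let $\pi_L^k$ be the law of the $k$-th row under $\pi_L$. Then*

$$\mathrm{tr}(\mathbf F-\mathbf F_L)\le(d-1)\,\sigma_{\max}^2\sum_{k=1}^d\mathrm{mmse}(\pi_L^k). \tag{20}$$

*For every slow sequence, and in particular if $M=o(N)$, we have $\mathbf F_*=\mathbf F$. If, in addition, $a_{k\ell}a_{\ell k}>1$ for all $k\ne\ell$, then WEF satisfies*

$$\sqrt N\,\mathbf g\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf F^{-1}).$$

The proof is in Appendix C. The model of [9] with regular pdfs is the case of fixed $M$ and finite $\mathcal F$. In that model, the limit law of WEF therefore has the variances (7), whatever the variances of the blocks.

### 5.2. Optimal performance at a positive change rate

Fix $\mathbf A$ and a weight matrix $\mathbf R\succ0$. For a set $\mathcal U$ of convergent sequences of profiles, define

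$$\mathcal R(\widehat{\mathbf W},\mathcal U)=\sup\ \limsup_{N\to\infty}\ \mathrm E\min\{N\mathbf g^T\mathbf R\mathbf g,\ b\}. \tag{21}$$

The supremum is over $b<\infty$, the sequences in $\mathcal U$, and $\mathbf A_N=\mathbf A+O(N^{-1/2})$. An undefined $\mathbf g$ incurs the loss $b$.

Call $\mathcal F$ *rich* if it contains a pdf $q$ such that $f\le Cq$ for all $f\in\mathcal F$, and the ratios $f/q$ span a dense subspace of

$$\mathcal L=\Big\{u\in L^2(q):\int x\,u\,q=0\Big\}.$$

Richness expresses that the shapes of the pdfs are unknown.

Every compact class dominated by a multiple of a regular pdf $q$ lies in a rich one. Indeed, choose compactly supported $u_i$ with $\|u_i\|_{C^1}\le2^{-i}$ that span a dense subspace of $\{1,x\}^\perp\subset L^2(q)$. Add $q$ and the pdfs $q(1+u_i)$ to the class. These converge to $q$, so compactness is preserved.

**Proposition 4.** *Let $\mathcal F$ be rich, and fix a sequence with $\mathbf F_*\succ0$. Let $\mathcal U(L,\delta)$ consist of the sequences whose window law $\pi_L'$ is within total variation distance $\delta$ of $\pi_L$ and whose change rate is at most $\rho+\delta+1/L$.*

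(i) *For all large $L$, all $\delta>0$ and every estimator,*

$$\mathcal R(\widehat{\mathbf W},\mathcal U(L,\delta))\ge\mathrm{tr}(\mathbf R\mathbf F_*^{-1}).$$

(ii) *If the inequalities in (16) are strict, WEF satisfies*

$$\lim_{L\to\infty}\lim_{\delta\to0}\mathcal R(\widehat{\mathbf W},\mathcal U(L,\delta))=\mathrm{tr}(\mathbf R\mathbf F_*^{-1}).$$

The proof is in Appendix D. The pdfs need not be symmetric, and the profiles of different sources may be related in any way. Part (i) also covers biased estimators.

### 5.3. The cost of frequent changes

Fix $\gamma>0$ and define the minimax excess over the CRLB,

$$\mathcal E(\rho)=\inf_{\widehat{\mathbf W}}\ \sup_U\ \big[\mathcal R(\widehat{\mathbf W},\{U\})-\mathrm{tr}(\mathbf R\mathbf F^{-1})\big].$$

Here $U$ runs over the sequences with change rate at most $\rho$ and with $a_{k\ell}a_{\ell k}\ge1+\gamma$ for $k\ne\ell$, and $\mathbf F$ is computed for $U$. Also let

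$$m(\rho)=\limsup_{L\to\infty}\ \sup_\mu\ \mathrm{mmse}(\mu),$$

where $\mu$ runs over the laws on $\mathcal F^L$ with at most $L\rho$ changes on average.

Write $\mathrm{hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence. Call $\mathcal F$ *parametric* if it has Hellinger $\varepsilon$-nets of size at most $C\varepsilon^{-C}$ for $0<\varepsilon\le1$, and

$$\mathrm{KL}(f\|g)+\mathrm E_f(\psi_f-\psi_g)^2\le C\,\mathrm{hel}^2(f,g),\qquad f,g\in\mathcal F. \tag{22}$$

**Proposition 5.** *Let $\mathcal F$ contain a pdf $f_0$ with $\kappa(f_0)\ge1+\gamma$.*

(i) *For $0<\rho\le\beta_0/4$,*

$$c\,m(\rho)\le\mathcal E(\rho)\le C\,m(\rho),$$

*and WEF achieves the upper bound.*

(ii) *If $\mathcal F$ is parametric and contains $f_1$ with $\mathrm E_{f_1}(\psi_{f_1}-\psi_{f_0})^2>0$, then for all small $\rho>0$,*

$$c\,\rho\log(1/\rho)\le\mathcal E(\rho)\le C\,\rho\log(1/\rho).$$

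*The constants do not depend on $\rho$.*

The proof is in Appendix E. Since $\mathcal E$ is nondecreasing, in case (ii) no estimator attains the CRLB on all profiles with change rate at most $\rho$, for any $\rho>0$.

## 6. Examples

### 6.1. Gaussian and Laplacian blocks

Let $\mathcal F$ consist of the Gaussian and Laplacian pdfs with variances in a compact subinterval of $(0,\infty)$. Within either family, both sides of (22) have the order of the squared difference of the scales. Between the families, the left side is bounded and the right side is bounded away from zero. Thus $\mathcal F$ is parametric. A Laplacian pdf has $\kappa=2$, so Proposition 5(ii) applies for every $\gamma\le1$.

### 6.2. Why the changes must be restricted

Let $\phi$ be the standard Gaussian pdf. Take a nonzero, even, smooth, compactly supported $u$ with $|u|\le1/2$ and $\int u\phi=0$. Both pdfs $\phi(1\pm u)$ are non-Gaussian, so (7) is finite for every profile built from them.

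Now choose the sign for each sample of each source by a fair coin. Averaged over the coins, the sources are white and Gaussian, and $\mathbf A$ cannot be distinguished from $\mathbf A\mathbf O$ for orthogonal $\mathbf O$. Hence no estimator is consistent on all these profiles, and the condition on $\beta$ in (16) cannot simply be omitted.

## 7. Conclusions

For independent samples with densities in a compact regular class, a finite CRLB of the piecewise stationary model can be attained blindly when $M=o(N)$, without assuming constant variances. At a small positive change rate, the exact local minimax bound for rich classes is $\mathbf F_*^{-1}/N$, and the same estimator attains it.

WEF establishes what is statistically possible. Its first step is a global nonconvex minimization, its basis grows quickly with $K$, and we have not studied its finite-sample behavior.

## Appendix A. Proof of Proposition 1

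Regard $c_N$ and $Q_N$ as functions of $\mathbf G=\mathbf V\mathbf A_N$. By uniform integrability, the empirical covariance of the sources converges in probability to a diagonal matrix with entries in $[\sigma_{\min}^2,\sigma_{\max}^2]$. With probability tending to one, the power constraint therefore confines $\mathbf G$ to the compact set $\mathcal G$ of matrices with row norms in $[1/(2\sigma_{\max}),2/\sigma_{\min}]$.

Let $\mathcal P_b$ be the set of laws $\pi$ on $\mathcal F^{d\times4}$ that satisfy (16) with $b$ in place of $\beta_0$, where $a_{k\ell}$ is averaged over the four columns. These sets are weakly compact and decrease to $\mathcal P_0$ as $b\downarrow0$.

Let $c_\pi(\mathbf G)$ be the expectation of (11). For $\mathbf H$ with zero diagonal, let $\dot Q_\pi\mathbf H$ be the expected derivative of (12) at $\mathbf G=\mathbf I$ in the direction $\mathbf H$. On bounded sets of $\mathbf G$, the derivative of (12) has norm at most $C(1+|\mathbf S|^2)$ and is continuous in $(\mathbf G,\mathbf S)$, because the weight has a finite second moment. By (3), the map $\theta\mapsto(1+|\mathbf S|^2)p_\theta$ is continuous in $L^1$. Hence $\dot Q_\pi$ is continuous in $\pi$, and $c_\pi(\mathbf G)$ is jointly continuous.

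*Step 1: for $\pi\in\mathcal P_0$, the function $c_\pi$ is nonnegative, and its zeros in $\mathcal G$ are the scaled permutations.*

For four identically distributed samples, the $(k,\ell)$ term of (11) has expectation $\int|\phi_{k\ell}-\phi_k\phi_\ell|^2$. Here the $\phi$'s are the joint and marginal characteristic functions of $y_k,y_\ell$, and the integral is against the standard Gaussian law on $\mathbb R^2$. Thus $c_\pi(\mathbf G)\ge0$, with equality exactly when the outputs are pairwise independent for $\pi$-almost all $\theta$.

In that case, with $\mathbf C_\theta$ the source covariance, $\mathbf D_\theta=\mathbf G\mathbf C_\theta\mathbf G^T$ is diagonal and positive. So $\mathbf D_\theta^{-1/2}\mathbf G\mathbf C_\theta^{1/2}$ is orthogonal. Suppose that a row of $\mathbf G$ has nonzero entries in columns $k\ne\ell$. By orthogonality, each of these columns has another nonzero entry.

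The Darmois–Skitovich theorem states that, if two linear forms in independent variables are independent, every variable occurring in both is Gaussian (see [1]). Hence $s_k$ and $s_\ell$ are Gaussian for almost all $\theta$. Moreover, the identity

$$\mathbf G\mathbf C_\theta\mathbf C_{\theta'}^{-1}=\mathbf D_\theta\mathbf D_{\theta'}^{-1}\mathbf G$$

shows that the ratio of their variances is almost surely constant. This gives $a_{k\ell}a_{\ell k}=1$, a contradiction.

*Step 2: for $\pi\in\mathcal P_0$, the map $\dot Q_\pi$ is injective.*

By independence and zero means, the $(k,\ell)$ component of $\dot Q_\pi\mathbf H$ equals $\int v_\theta(\alpha)\,\mathrm E_\theta[e^{i\boldsymbol\omega^T\mathbf s}]\,d\pi$, where

$$v_\theta(\alpha)=\mathrm E_\theta\big[(H_{\ell k}s_k+i\alpha H_{k\ell}s_\ell^2)e^{i\alpha s_k}\big]=\mathrm E_\theta\big[(H_{\ell k}s_k+H_{k\ell}\sigma_\ell^2\psi_k(s_k))e^{i\alpha s_k}\big].$$

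Suppose that $\dot Q_\pi\mathbf H=0$. By Fourier uniqueness in $\boldsymbol\omega$, we have $\int v_\theta(\alpha)\,\mathrm E_\theta[w(\mathbf s)]\,d\pi=0$ for every $w$ of at most quadratic growth. Taking for $w$ the conjugate of the function in the first bracket gives $\int|v_\theta(\alpha)|^2d\pi=0$.

By continuity in $\alpha$, $v_\theta\equiv0$ for almost all $\theta$. Therefore $H_{\ell k}s_k+H_{k\ell}\sigma_\ell^2\psi_k(s_k)=0$ almost surely. Multiplying by $\psi_k(s_k)$ and averaging yields $H_{\ell k}+a_{k\ell}H_{k\ell}=0$. The same holds with $k$ and $\ell$ exchanged, so $\mathbf H=0$.

*Step 3: local growth of $Q_N$.*

By compactness, there are $b,c_1>0$ such that $\|\dot Q_\pi\mathbf H\|\ge2c_1|\mathbf H|$ for all $\pi\in\mathcal P_b$. Assume $\pi_4\in\mathcal P_b$, and let $\mathbf u$ list the off-diagonal entries of $\mathbf H$.

By (2), $\dot Q_{\pi_4}\mathbf H$ is the expectation of (12) times $\mathbf u^T\boldsymbol\Delta$. The real and imaginary parts of (12) belong to $\mathcal H_4$. The Cauchy–Schwarz inequality gives $\|\dot Q_{\pi_4}\mathbf H\|^2\le C\mathbf u^T\mathbf F_4\mathbf u$. Thus $\mathbf F_*\succeq\mathbf F_4\succeq c_0\mathbf I$.

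Consider the oscillation of the derivative of (12) over $|\mathbf G-\mathbf I|\le r$. It is bounded by $C(1+|\mathbf S|^2)$ and tends to zero with $r$, uniformly on bounded sets of $\mathbf S$. Its expectation thus tends to zero uniformly in $\theta$.

Apply the law of large numbers for independent, uniformly integrable terms to this oscillation and to the derivative at $\mathbf I$. For some fixed $r\le1/2$, with probability tending to one, the derivative of $Q_N$ stays within $c_1$ of $\dot Q_{\pi_4}$ on this ball. On that event,

$$\|Q_N(\mathbf I+\mathbf H)-Q_N(\mathbf I)\|\ge c_1|\mathbf H|,\qquad|\mathbf H|\le r. \tag{23}$$

The terms of $Q_N(\mathbf I)$ are independent and centered, with bounded second moments, so $\|Q_N(\mathbf I)\|=O_p(N^{-1/2})$. A change of variables also gives

$$c\|Q_N(\mathbf G)\|\le\|Q_N(\mathbf P\mathbf G)\|\le C\|Q_N(\mathbf G)\| \tag{24}$$

for scaled permutations $\mathbf P$ with $|\mathbf P|$ and $|\mathbf P^{-1}|$ bounded.

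*Step 4: localization.*

Let $\mathcal O$ be the open set of matrices $\mathbf P(\mathbf I+\mathbf H)$ with $\mathbf P$ a scaled permutation and $|\mathbf H|<r$. By Step 1 and compactness, there are $0<\beta_0\le b$ and $c_2>0$ with the following property. For $\pi\in\mathcal P_{\beta_0}$, we have $c_\pi\ge2c_2$ on $\mathcal G\setminus\mathcal O$, and $c_\pi\le c_2$ at the scaled permutations in $\mathcal G$.

The terms (11) are bounded and Lipschitz in $\mathbf G$ with constant $C|\mathbf S|$. Hence $c_N\to c_{\pi_4}$ uniformly on $\mathcal G$, in probability.

By (24) and $K\to\infty$, the diagonal matrix that normalizes the true sources is feasible in WEF1 with probability tending to one. The minimizer then lies in $\mathcal O\cap\mathcal G$. For this minimizer, (23), (24) and the constraint on $Q_N$ give $|\mathbf H|=O_p(K/\sqrt N)$. The final scaling of the rows changes only $\mathbf P$. ∎

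## Appendix B. Proof of Proposition 2

By Proposition 1, it suffices to treat the second set of assumptions.

*Normalization.* Multiplying source $k$ by $\lambda_k$ multiplies $g_{k\ell}$ by $\lambda_k/\lambda_\ell$ and $\Delta_{k\ell}$ by $\lambda_\ell/\lambda_k$. It also preserves the form (8). We may therefore rescale the sources, by convergent factors bounded by some $C_1$, so that $\mathbf A_N^{-1}$ has unit rows.

Steps WEF2 and WEF3 commute with signed permutations of the rows of $\mathbf V$. By (17), we may thus assume

$$\mathbf V\mathbf A_N=\mathbf I+\mathbf E,\qquad|\mathbf E|=O_p(K/\sqrt N).$$

Let $\mathbf e$ list the off-diagonal entries of $\mathbf E$. Note that $K\le n$, and that (15) gives $n^C\tau_N\to0$ for every fixed $C$.

*Step 1: the population weights.* Put $\mathbf F^{(N)}=\mathrm E\langle\boldsymbol\Delta\boldsymbol\Delta^T\rangle$, which tends to $\mathbf F$, and

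$$\mathbf C=\mathrm E\langle\mathbf h\mathbf h^T\rangle,\quad \mathbf D=\mathrm E\langle\mathbf h\boldsymbol\Delta^T\rangle,\quad \boldsymbol\Lambda=(\mathbf C+K^{-2}\mathbf I)^{-1}\mathbf D,\quad \boldsymbol\Phi=\boldsymbol\Lambda^T\mathbf D,$$

with $\mathbf h$ evaluated on the source windows. Then

$$\mathbf u^T\boldsymbol\Phi\mathbf u=\max_{\mathbf w}\big\{2\mathbf w^T\mathbf D\mathbf u-\mathbf w^T\mathbf C\mathbf w-K^{-2}|\mathbf w|^2\big\}. \tag{25}$$

Fix $L$. Let $h_0$ be a finite combination of functions of type (13) on windows of length $L$, with dyadic rational frequencies. Such combinations are dense in $\mathcal H_L$. Indeed, by Fourier uniqueness, trigonometric functions with a dense set of frequencies are total in $L^2$ of any probability measure.

For large $K$, the sum of $h_0$ over the $K/L$ subwindows equals $\mathbf w^T\mathbf h$ with $|\mathbf w|^2=O(K)$. The subwindows are independent, and $h_0$ is centered on each. The expectation of $2h_0\mathbf u^T\boldsymbol\Delta-h_0^2$ is continuous in $\theta$. For this $\mathbf w$, the expression in (25) therefore tends to $L^{-1}\mathrm E_L[2h_0\mathbf u^T\boldsymbol\Delta-h_0^2]$.

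Taking suprema over $h_0$ and $L$ gives $\liminf\mathbf u^T\boldsymbol\Phi\mathbf u\ge\mathbf u^T\mathbf F_*\mathbf u$. Also, (25) implies $\mathbf 0\preceq\boldsymbol\Phi\preceq\mathbf F^{(N)}$, so $\boldsymbol\Phi$ is bounded. Hence $\boldsymbol\Phi\succeq\mathbf F_*-o(1)\mathbf I$.

Define $\mathbf z=\boldsymbol\Phi^{-1}\boldsymbol\Lambda^T\mathbf h(\mathbf S)$ and $\boldsymbol\Sigma_N=\mathrm E\langle\mathbf z\mathbf z^T\rangle$. Since $\boldsymbol\Lambda^T\mathbf C\boldsymbol\Lambda\preceq\boldsymbol\Phi$, we have $\boldsymbol\Sigma_N\preceq\boldsymbol\Phi^{-1}$. Since $\mathrm E\langle\mathbf z\boldsymbol\Delta^T\rangle=\mathbf I$, the Cauchy–Schwarz inequality gives $\boldsymbol\Sigma_N\succeq(\mathbf F^{(N)})^{-1}$. This proves the inequalities in (18).

*Step 2: a uniform estimate.* Suppose that, for $|\mathbf G-\mathbf I|\le1$, a function $\varphi(\mathbf G,\mathbf S)$ satisfies

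$$|\varphi|\le n^C(1+|\mathbf S|)^2,\qquad|\partial\varphi/\partial\mathbf G|\le n^C(1+|\mathbf S|)^3.$$

Then

$$\mathrm E\sup_{|\mathbf G-\mathbf I|\le K^2/\sqrt N}\big|\langle\varphi(\mathbf G,\mathbf S)\rangle-\mathrm E\langle\varphi(\mathbf I,\mathbf S)\rangle\big|\le n^C\tau_N. \tag{26}$$

To see this, call a window *large* if one of its entries exceeds $C_1N^{1/8}$ in modulus. Bounding $|\mathbf S|^2$ by $dK$ times the largest squared entry gives

$$\mathrm E\big[(1+|\mathbf S|)^2\mathbf 1\{\mathbf S\text{ is large}\}\big]\le n^C\tau_N. \tag{27}$$

On the other windows, replacing $\mathbf G$ by $\mathbf I$ changes $\varphi$ by at most $n^CN^{3/8-1/2}$. The truncated average at $\mathbf I$ has standard deviation at most $n^CN^{1/4-1/2}$. These three bounds prove (26).

*Step 3: expansion.* Write $\partial_{kt}$ for the derivative in the $(k,t)$ argument. For $k\ne\ell$, (2) shows that $\mathrm E\langle\sum_ts_{\ell t}\partial_{kt}\mathbf h(\mathbf S)\rangle$ is the $(k,\ell)$ column of $\mathbf D$. For $k=\ell$ this expectation is zero, because the operator $\sum_ts_{kt}\partial_{kt}$ preserves the form (8).

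Apply (26) to each entry of

$$\mathbf h\mathbf h^T(\mathbf G\mathbf S),\qquad\sum_t(\mathbf G\mathbf S)_{\ell t}\,\partial_{kt}\mathbf h(\mathbf G\mathbf S),\qquad\sum_ts_{\ell t}\,\partial_{kt}\mathbf h(\mathbf G\mathbf S).$$

The first two give $|\widehat{\mathbf C}-\mathbf C|+|\widehat{\mathbf D}-\mathbf D|=O_p(n^C\tau_N)$. Integrating the third along the segment from $\mathbf I$ to $\mathbf I+\mathbf E$ gives

$$\langle\mathbf h(\mathbf Y)\rangle=\langle\mathbf h(\mathbf S)\rangle+\mathbf D\mathbf e+O_p(n^C\tau_N/\sqrt N).$$

The regularized inverses have operator norms at most $K^2$, we have $|\mathbf D|\le n^C$, and $\boldsymbol\Phi^{-1}$ is bounded. Therefore

$$(\widehat{\boldsymbol\Lambda}^T\widehat{\mathbf D})^{-1}\widehat{\boldsymbol\Lambda}^T=\boldsymbol\Phi^{-1}\boldsymbol\Lambda^T+O_p(n^C\tau_N).$$

Since $\langle\mathbf h(\mathbf S)\rangle=O_p(n^C/\sqrt N)$, we obtain $\hat{\mathbf e}=\mathbf e+\langle\mathbf z\rangle+o_p(N^{-1/2})$. The gain matrix is $(\mathbf I-\widehat{\mathbf E})(\mathbf I+\mathbf E)=\mathbf I+\mathbf E-\widehat{\mathbf E}+O_p(n^C/N)$, so

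$$\sqrt N\,\mathbf g=-\sqrt N\langle\mathbf z\rangle+o_p(1).$$

The summands are independent and centered, and $|\mathbf z|\le n^C|\mathbf S|$. On windows that are not large, $|\mathbf z|/\sqrt N\to0$ uniformly. By (27), the large windows contribute at most $n^C\tau_N$ to the sum of second moments. Lindeberg's condition holds, and (18) follows. ∎

## Appendix C. Proof of Proposition 3

Let $\Psi_{kt}$ be the conditional mean (19) for row $k$. It depends only on that row, so $\sum_t\Psi_{kt}s_{\ell t}\in\mathcal H_L$ for $\ell\ne k$. Given $\theta$ and row $k$, the $s_{\ell t}$ are independent and centered. Hence

$$\mathrm E_L(\Delta_{k\ell}-\Pi_L\Delta_{k\ell})^2\le\mathrm E_L\Big(\sum_t(\psi_{f_{kt}}(s_{kt})-\Psi_{kt})s_{\ell t}\Big)^2\le L\sigma_{\max}^2\,\mathrm{mmse}(\pi_L^k).$$

Summation gives (20).

Fix $\varepsilon>0$. Compactly supported $C^1$ functions $g$ are dense in each $L^2(f)$, and

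$$\mathrm E_f(g-\psi_f)^2=\mathrm E_f[g^2-2g']+J(f)$$

is continuous in $f$. By compactness, there are finitely many such functions $g_j$ with $\min_j\mathrm E_f(g_j-\psi_f)^2<\varepsilon$ for every $f\in\mathcal F$.

For a row without changes, estimate $\psi_f(s_t)$ by $g_j(s_t)$, where $j$ minimizes the average of $g_j^2-2g_j'$ over the other $L-1$ samples. This index is independent of $s_t$, and each of the finitely many averages has standard deviation at most $C_\varepsilon L^{-1/2}$. The mean squared error is therefore at most $\varepsilon+C_\varepsilon L^{-1/2}$, uniformly in $f$. The conditional mean does at least as well.

Thus, for a slow sequence, the right side of (20) tends to zero, and $\mathbf F_*=\mathbf F$. Since $\beta=0$, Proposition 2 gives the last assertion. ∎

## Appendix D. Proof of Proposition 4

We use two standard results. First, differentiability in quadratic mean passes from a model to any statistic, and the new score is the conditional mean of the old one [22, Proposition A.5.5].

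Second, consider $j$ independent observations from a model that is differentiable in quadratic mean at $\mathbf 0$, with nonsingular information $\mathbf I_0$. For any estimators $\hat{\mathbf u}$ and any nonnegative loss $w$ with symmetric convex sublevel sets,

$$\sup_T\liminf_{j\to\infty}\max_{\mathbf v\in T}\mathrm E_{\mathbf v/\sqrt j}\,w(\sqrt j\,\hat{\mathbf u}-\mathbf v)\ge\int w\,d\mathcal N(\mathbf 0,\mathbf I_0^{-1}), \tag{28}$$

where $T$ runs over finite sets [23, Theorem 8.11].

**Lemma.** *Let $\pi$ be a law on $\mathcal F^{d\times L}$ with $\bar m$ changes on average. Let $\mathbf r(\theta)$ be a bounded vector function with zero $\pi$-mean. Assume that, under $\pi$,*

$$\mathbf J=L^{-1}\mathrm{cov}\big(\mathrm E[\boldsymbol\Delta-\mathbf r\mid\mathbf S]\big)\succ0.$$

*Let $\mathcal U_\pi$ be the set of convergent sequences with $\pi_L=\pi$ and change rate at most $(\bar m+1)/L$. Then every estimator has $\mathcal R(\widehat{\mathbf W},\mathcal U_\pi)\ge\mathrm{tr}(\mathbf R\mathbf J^{-1})$.*

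*Proof.* Let $\boldsymbol\Gamma(\mathbf u)$ be the product, in a fixed order, of the elementary matrices that add $u_{k\ell}$ times row $\ell$ to row $k$. Its determinant is one. Draw the profile windows independently from $(1+\mathbf u^T\mathbf r)\pi$, and use the mixing matrix $\mathbf A\boldsymbol\Gamma(\mathbf u)^{-1}$. The pair consisting of $\theta$ and the observed window multiplied by $\mathbf A^{-1}$ has the root density

$$\sqrt{1+\mathbf u^T\mathbf r(\theta)}\ \sqrt{p_\theta(\boldsymbol\Gamma(\mathbf u)\mathbf S)}$$

with respect to the product of $\pi$ and Lebesgue measure.

Each elementary matrix generates a strongly continuous unitary group $U_{k\ell}(v)$ on the corresponding $L^2$ space. Absolute continuity of the root densities gives

$$U_{k\ell}(v)\sqrt{p_\theta}-\sqrt{p_\theta}=-\tfrac12\int_0^vU_{k\ell}(v')\big(\Delta_{k\ell}\sqrt{p_\theta}\big)\,dv'.$$

Telescoping the product of these operators and using strong continuity proves differentiability in quadratic mean, with score $\mathbf r-\boldsymbol\Delta$. An observed window thus has information $L\mathbf J$.

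Take $N$ divisible by $L$. Let $\hat{\mathbf u}$ be the error vector computed from $\widehat{\mathbf W}\mathbf A$, or zero if that vector is undefined. It is a statistic, since $\mathbf A$ is fixed. If $\mathbf u=O(N^{-1/2})$ and $N\mathbf g^T\mathbf R\mathbf g\le b$, then $\widehat{\mathbf W}\mathbf A=\mathbf G\boldsymbol\Gamma(\mathbf u)$ gives $\hat{\mathbf u}=\mathbf g+\mathbf u+O(1/N)$.

Apply (28) with a truncated quadratic loss. For each $\varepsilon>0$ we obtain $b$ and $\mathbf u_N=O(N^{-1/2})$ such that the expected loss in (21), averaged over the random profile, is eventually at least $\mathrm{tr}(\mathbf R\mathbf J^{-1})-\varepsilon$.

By the law of large numbers, the empirical window law of each dyadic length converges in probability to a deterministic limit. For length $L$ this limit is $\pi$. Also $M/N\le(\bar m+1)/L+o_p(1)$. A diagonal argument gives sets of profiles, with probabilities tending to one, on which these statements hold with deterministic errors tending to zero.

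The loss is bounded, so each of these sets contains a profile whose risk is at least the average risk minus $o(1)$. Select such profiles, and extend them to the other values of $N$ by repeating the last column. The resulting sequence belongs to $\mathcal U_\pi$. Letting $\varepsilon\to0$ proves the lemma. ∎

*Proof of (i).* Take $L$ with $\mathbf F_L\succ0$. Let $\theta_q$ be the window with all entries $q$, and write $\bar q=p_{\theta_q}$. For a measure $\nu$, write $p_\nu=\int p_\theta\,d\nu$. Put

$$p=p_{\pi_L},\qquad\boldsymbol\zeta=\mathrm E_L[\boldsymbol\Delta\mid\mathbf S],\qquad\mathbf z=\Pi_L\boldsymbol\Delta,\qquad\mathbf v=(\boldsymbol\zeta-\mathbf z)\,p/\bar q.$$

Since $p\le C\bar q$, the entries of $\mathbf v$ belong to $L^2(\bar q)=L^2(q)^{\otimes dL}$. In this space they are orthogonal to the constants and to all functions (8) with bounded $\varphi$. The latter property says that they are unchanged by the projection onto $\mathcal L$ in each coordinate. Hence they belong to $\mathcal L^{\otimes dL}$.

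By richness, the functions $p_\theta/\bar q$ span a dense subspace of this tensor power. For $0<\varepsilon<\min(\delta,1)$, there is thus a finitely supported vector measure $\boldsymbol\nu$ with

$$\|\mathbf v-p_{\boldsymbol\nu}/\bar q\|_{L^2(\bar q)}\le\varepsilon.$$

We may assume that $\boldsymbol\nu$ has total mass zero. Indeed, subtracting its mass at $\theta_q$ projects out the constants and does not increase the error.

Let $\mu$ be a probability law that gives mass at least $1/2$ to $\theta_q$ and positive mass to each atom of $\boldsymbol\nu$. We apply the lemma with

$$\pi=(1-\varepsilon)\pi_L+\varepsilon\mu,\qquad\mathbf r=(1-\varepsilon)\,d\boldsymbol\nu/d\pi.$$

By (4), $\mathcal U_\pi\subset\mathcal U(L,\delta)$. With $\boldsymbol\zeta_\mu=\mathrm E_\mu[\boldsymbol\Delta\mid\mathbf S]$,

$$p_\pi\,\mathrm E_\pi[\boldsymbol\Delta-\mathbf r\mid\mathbf S]=(1-\varepsilon)\,p\,\mathbf z+\varepsilon\,p_\mu\boldsymbol\zeta_\mu+(1-\varepsilon)(\mathbf v\bar q-p_{\boldsymbol\nu}).$$

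The matrix $L\mathbf J$ is the Gram matrix of this vector in $L^2(1/p_\pi)$. We treat the three terms as $\varepsilon\to0$.

- Since $(1-\varepsilon)p\le p_\pi\le p+C\varepsilon\bar q$, dominated convergence shows that the Gram matrix of the first term tends to $L\mathbf F_L$.
- Since $p_\pi\ge\varepsilon p_\mu$, the second has squared norm at most $\varepsilon\,\mathrm E_\mu|\boldsymbol\Delta|^2\le C\varepsilon$.
- Since $p_\pi\ge\varepsilon\bar q/2$, the third has squared norm at most $2\varepsilon$.

Thus $\mathbf J\to\mathbf F_L$. The lemma gives the lower bound $\mathrm{tr}(\mathbf R\mathbf F_L^{-1})\ge\mathrm{tr}(\mathbf R\mathbf F_*^{-1})$.

*Proof of (ii).* Fix a large $L\ge4$. For small $\delta$, all sequences in $\mathcal U(L,\delta)$ satisfy (16). Denote their information matrices by primes.

In (9), insert $h=\mathbf u^T\mathbf h_0$, where $\mathbf h_0$ approximates $\Pi_L\boldsymbol\Delta$ by finite sums of functions (8) with bounded $\varphi$. The conditional expectation given $\theta$ is bounded, so its integral changes by $O(\delta)|\mathbf u|^2$ when $\pi_L$ is replaced by $\pi_L'$. The approximation can be arbitrarily accurate. Hence $\mathbf F_*'\succeq\mathbf F_L'\succeq\mathbf F_L-o(1)\mathbf I$ as $\delta\to0$, uniformly over $\mathcal U(L,\delta)$.

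By Proposition 2, the limit of the risk as $\delta\to0$ is at most $\mathrm{tr}(\mathbf R\mathbf F_L^{-1})$. Let $L\to\infty$ and combine with (i). ∎

## Appendix E. Proof of Proposition 5

*Upper bound in (i).* By (4) and (20), $\mathrm{tr}(\mathbf F-\mathbf F_*)\le Cm(\rho)$. By Proposition 1, $\mathbf F\succeq\mathbf F_*\succeq c_0\mathbf I$. Proposition 2 now bounds the excess risk of WEF by $\mathrm{tr}\,\mathbf R(\mathbf F_*^{-1}-\mathbf F^{-1})\le Cm(\rho)$.

*Lower bound in (i).* Take $L\ge2/\rho$ and a law $\mu$ as in the definition of $m(\rho)$. Let $\mu'$ be the equal mixture of $\mu$ and the point mass at $(f_0,\dots,f_0)$. It has at most $L\rho/2$ changes on average, and $\mathrm{mmse}(\mu')\ge\mathrm{mmse}(\mu)/2$.

We use the lemma with $\mathbf r=\mathbf 0$, the first row drawn from $\mu'$, and all other entries equal to $f_0$. The change rate is at most $\rho$. Let $\bar J$ and $\overline{\sigma^2}$ be the average information and variance of the first row. Then

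$$a_{1\ell}a_{\ell1}=\kappa(f_0)\,\bar J\,\overline{\sigma^2}\ge\kappa(f_0),$$

and the other products equal $\kappa(f_0)^2$. So the sequences in $\mathcal U_\pi$ are among those defining $\mathcal E(\rho)$, and they all have the same $\mathbf F$.

Conditioning on $\mathbf S$ changes only the entries $\Delta_{1\ell}$, which become $\sum_t\Psi_ts_{\ell t}$. Hence $\mathbf F-\mathbf J$ is diagonal, with entries $\sigma^2(f_0)\,\mathrm{mmse}(\mu')$ at the positions $(1,\ell)$ and zeros elsewhere.

Since $\mathrm E[\Psi_ts_{1t}]=1$, the Cauchy–Schwarz inequality shows that the $(1,\ell)$ diagonal entry of $\mathbf J$ is at least $\sigma^2(f_0)/\overline{\sigma^2}$. Its product with $a_{\ell1}$ is at least $\kappa(f_0)>1$, so $\mathbf J\succ0$. Finally,

$$\mathbf J^{-1}-\mathbf F^{-1}\succeq\mathbf F^{-1}(\mathbf F-\mathbf J)\mathbf F^{-1},$$

and $\mathbf F$ is bounded. The lemma gives $\mathcal E(\rho)\ge c\,\mathrm{mmse}(\mu)$, with $c$ independent of $L$, $\mu$ and $\rho$.

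*Upper bound in (ii).* We combine a switching prior, as in [24], with the mixture argument of [25]. Let $\rho\le1/2$, and let $\mathcal D\subset\mathcal F$ be a Hellinger $\rho$-net of size $D\le C\rho^{-C}$. Consider the Markov chain on $\mathcal D$ that starts uniformly and, at each step, is redrawn uniformly with probability $\rho$. Let $\hat p$ be the resulting mixture pdf of $L$ samples, and let $\hat f_t$ be its conditional pdf of $s_t$ given the earlier samples.

Fix a sequence $(f_t)$ with $j$ changes. Rounding it to the net gives a sequence with at most $j$ changes, whose prior probability is at least $(\rho/D)^{j+1}(1-\rho)^L$. The chain rule and (22) yield

$$\sum_t\mathrm E\,\mathrm{KL}(f_t\|\hat f_t)=\mathrm{KL}\Big(\prod_tf_t\,\Big\|\,\hat p\Big)\le CL\rho^2+(j+1)\log(D/\rho)+2L\rho.$$

Let $\tilde f_t$ be a point of $\mathcal D$ nearest to $\hat f_t$ in Hellinger distance. Then $\mathrm{hel}(f_t,\tilde f_t)\le2\,\mathrm{hel}(f_t,\hat f_t)+\rho$, and $\tilde f_t$ is independent of $s_t$. By (22) and $\mathrm{hel}^2\le\mathrm{KL}$,

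$$\mathrm E\big(\psi_{\tilde f_t}(s_t)-\psi_{f_t}(s_t)\big)^2\le C\big(\mathrm E\,\mathrm{KL}(f_t\|\hat f_t)+\rho^2\big).$$

Average over $t$ and over $\mu$, for which $\mathrm Ej\le L\rho$, and let $L\to\infty$. This gives $m(\rho)\le C\rho\log(1/\rho)$.

*Lower bound in (ii).* We hide segments of logarithmic length, a familiar device in change-point theory [26]. By (22), both divergences between $f_0$ and $f_1$ are finite. Choose $C_1$ larger than both. Take a power of two $L_0\in[2/\rho,4/\rho)$ and put $B=\lfloor\log L_0/(3C_1)\rfloor$.

In a row of length $L_0$, mark $n_0=\lfloor L_0/B\rfloor$ disjoint intervals of length $B$. Choose one of them, with index $I$, uniformly at random. Use $f_1$ on it and $f_0$ elsewhere, and call the resulting law $\mu$. Concatenating independent copies preserves the mmse and produces at most $L\rho$ changes in length $L$. Hence $m(\rho)\ge\mathrm{mmse}(\mu)$.

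On the $i$-th interval, let $\lambda_i$ be the product of the ratios $f_1(s_t)/f_0(s_t)$, and let $T_i$ be the sum of $(\psi_{f_1}(s_t)-\psi_{f_0}(s_t))^2$. The posterior probability of $I=i$ is $w_i=\lambda_i/\sum_j\lambda_j$. Therefore

$$L_0\,\mathrm{mmse}(\mu)=\sum_i\mathrm E[w_i(1-w_i)T_i]=\mathrm E[(1-w_I)T_I].$$

Let $\rho\to0$, so that $B\to\infty$. By the law of large numbers, with probability tending to one, $\lambda_I\le e^{C_1B}$ and at least half of the other $\lambda_i$ exceed $e^{-C_1B}$. On this event,

$$w_I\le\frac{2L_0^{2/3}}{n_0-1}\to0.$$

Also $T_I/B\to\mathrm E_{f_1}(\psi_{f_1}-\psi_{f_0})^2>0$ in probability. Thus, for small $\rho$, we have $m(\rho)\ge cB/L_0\ge c\rho\log(1/\rho)$. Part (i) transfers both bounds on $m$ to $\mathcal E$. ∎
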